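# How many instrument values does IV need when outcomes are unrestricted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The textbook order condition for instrumental variables (IV) asks for at least as many instrument values as treatments. I derive its counterpart for identification that restricts selection but not outcomes, with finite supports and no covariates. Take any list of treatment comparisons. Some selection model with $n$ instrument values identifies each of them, for a complier group that may vary with the comparison, if and only if the list can be covered by blocks of at most $n$ treatments with no treatment in more than $n$ blocks. Comparing all pairs among $k$ treatments therefore takes only $(1+o(1))\sqrt{k}$ instrument values. For $n\ge3$, the limit $k=n^2-n+1$ can be reached exactly when a projective plane of order $n-1$ exists. Requiring the selection model to satisfy ordered monotonicity costs at most a universal constant factor, whatever the list. Requiring unordered monotonicity instead restores $n\ge k$ when all pairs are compared. I also give a sharp lower bound on the number of first-stage equalities that an identifying model must imply. An application finds the asymptotic minimum number of instrument values for identifying all local interactions of a fixed order in a factorial design.

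## 1 Introduction

A researcher with $k$ mutually exclusive treatments usually begins an IV analysis by counting. Two-stage least squares, like nonparametric IV with an additive error (Newey and Powell, 2003), requires the instruments to take $n\ge k$ values. This order condition can be checked before any modeling is done.

A different approach to identification leaves potential outcomes unrestricted and limits how individuals respond to the instruments. Goff (2024) calls such identification *outcome-nonrestrictive* and supplies its rank condition. A local average treatment effect (LATE) is identified exactly when the indicator of its complier group lies in the row spaces of two matrices determined by the selection model. He then searches by computer over all selection models with $n,k\le3$.

This paper asks what order condition goes with that rank condition. Given the comparisons that one wishes to make, how many instrument values are needed before *any* selection model can identify them?

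The answer is not $n\ge k$. Consider the following model. Rows are instrument values, columns are the permitted response types, and entries are the treatments taken:

$$A=\begin{bmatrix}1&1&2&3\\1&2&3&4\\3&4&3&4\end{bmatrix}.\tag{1}$$

Raising the instrument never lowers anyone's treatment. Although there are four treatments and only three instrument values, a LATE is identified for all six pairs of treatments (see Section 3.1).

For lists that consist of pairs, the main result reads as follows.

> **Result (for pairwise comparisons).** *Fix a set of pairs of treatments. There is a selection model with $n$ instrument values that identifies a LATE for each pair, without restricting outcomes, if and only if there is a family of blocks of treatments such that each pair lies in a block, each block has at most $n$ members, and each treatment belongs to at most $n$ blocks.*

Theorem 1 gives sufficiency and Theorem 2 gives necessity. Both also cover interactions among more than two treatments, requests for several complier groups, and the presence of always-takers. The condition is the same whether one insists on effects for single response types or accepts averages with negative weights.

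The result turns a search over $2^{k^n}$ selection models into a problem of block design. In particular, $n$ instrument values can compare all pairs among at most $n^2-n+1$ treatments. At that limit the selection model must be one of the squares that Youden (1937) introduced for greenhouse experiments (Theorem 3). Thus 31 treatments need six instrument values, while 43 need eight, because there is no projective plane of order six.

One might expect such savings to depend on erratic behavior. Theorem 4 shows otherwise. At the cost of a universal constant factor in $n$, every list can be identified in a model where individuals maximize utility, the instrument is a per-unit subsidy, and every treatment has always-takers. The proof treats response types as packets moving through a network and uses the scheduling theorem of Leighton, Maggs and Rao (1994). By contrast, the unordered monotonicity of Heckman and Pinto (2018) reinstates the textbook condition when all pairs are compared.

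The lower bounds in this paper hold for every selection model in the stated class. The constructions show that those bounds cannot be improved; they do not show that the constructed models are credible in a given study. Indeed, Proposition 1 establishes that any model identifying many effects with few instrument values has many testable implications.

The closest work is Goff (2024), whose matrices go back to Heckman and Pinto (2018). He and Navjeevan, Pinto and Santos (2023) characterize identification within a given model. Kirkeboen, Leuven and Mogstad (2016) and Bhuller and Sigstad (2024) give conditions under which two-stage least squares recovers pairwise effects. Kaji (2026) proves that with $n=k\ge3$, several extensions of monotonicity identify no pairwise effect, even when imposed together. Newey and Stouli (2018) obtain an order condition of the textbook kind for population averages in heterogeneous coefficient models. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification from small instrument support by limiting outcomes to scalar heterogeneity. I am not aware of an earlier order condition that ranges over all selection models.

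Section 2 sets up the problem and Section 3 establishes the order condition. Section 4 applies it to the comparison of all treatments and counts testable restrictions. Section 5 adds monotonicity, and Section 6 considers factorial designs. Longer proofs are in Appendix A.

## 2 Defining the order problem

### 2.1 Setup and notation

The treatments form a finite set $\mathcal T$ with $k\ge2$ elements. The instrument $Z$ takes each value in $\mathcal Z=\{1,\dots,n\}$ with positive probability, where $n\ge2$. A *response type* is a function $g:\mathcal Z\to\mathcal T$, and a *selection model* is a nonempty set $\mathcal G$ of response types. The constant function $g\equiv t$ is the *always-taker* of $t$.

An individual has a type $G\in\mathcal G$ and integrable potential outcomes $Y(t)$, which are jointly independent of $Z$. We observe $Z$, $T=G(Z)$ and $Y=Y(T)$. There are no covariates.

Let $A$ be the $n\times|\mathcal G|$ array with entries $g(z)$. Let $A^{[t]}$ be the binary matrix with entries $\mathbb 1(g(z)=t)$, and write $rs(A^{[t]})$ for its row space.

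### 2.2 Outcome-nonrestrictive identification

A *comparison* is a set $\psi\subseteq\mathcal T$ with $|\psi|\ge2$. Given nonzero coefficients $\rho_t$ and a nonzero vector $c\in\{0,1\}^{\mathcal G}$, the associated parameter is

$$\theta=\mathbb E\Big[\sum_{t\in\psi}\rho_tY(t)\;\Big|\;c_G=1\Big].$$

A LATE has $|\psi|=2$, and an interaction between two binary factors has $|\psi|=4$. Following Goff (2024), I call $\theta$ *outcome-nonrestrictive identified*, or simply identified, if the law of $(Y,T,Z)$ determines it across all populations described above with $P(c_G=1)>0$. Define

$$V(\psi)=\bigcap_{t\in\psi}rs(A^{[t]}),\qquad d(\psi)=\dim V(\psi).$$

**Lemma 1.** *The parameter $\theta$ is identified if and only if $c\in V(\psi)$. For real weights $w\in\mathbb R^{\mathcal G}$, the moment $\mathbb E[w_G\sum_{t\in\psi}\rho_tY(t)]$ is identified if and only if $w\in V(\psi)$.*

The first statement is Goff's. Versions with real weights appear in Navjeevan et al. (2023) and Kaji (2026). Appendix A includes a short proof for completeness.

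### 2.3 Lists of comparisons

A *list* $m$ assigns a nonnegative integer $m(\psi)$ to each comparison. This is the number of complier groups for which the researcher wants to make that comparison.

**Definition.** A selection model *delivers* $m$ if each $V(\psi)$ contains $m(\psi)$ linearly independent binary vectors. Let $n^*(m)$ be the smallest $n\ge2$ for which some selection model delivers $m$.

Linear independence prevents an average of effects already counted from being counted again. One selection model must serve the whole list, but the complier groups may differ between comparisons.

## 3 A necessary and sufficient order condition

### 3.1 Identifying comparisons through block designs

**Definition.** An *$n$-design* is a finite family of subsets of $\mathcal T$, called blocks, with repeats allowed. Each block has between $2$ and $n$ members, and each treatment lies in at most $n$ blocks. Let $b(\psi)$ be the number of blocks that contain $\psi$.

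Say that a selection model *realizes* a design if two conditions hold:

- it contains a distinct type $g_B$ with range $B$ for each block $B$;
- for each $t$, the nonzero columns of $A^{[t]}$ are linearly independent.

In that case $rs(A^{[t]})$ contains the indicator of every type that ever takes $t$. Each comparison $\psi\subseteq B$ is then identified for the single type $g_B$.

Model (1) realizes the blocks $\{1,3\}$, $\{1,2,4\}$, $\{2,3\}$ and $\{3,4\}$, which cover all six pairs. For example, the indicator of its first type equals both $(0,1,0)A^{[1]}$ and $(0,-1,1)A^{[3]}$.

**Theorem 1.** *Every $n$-design is realized by a selection model with $n$ instrument values. The model can be chosen to contain the always-taker of every treatment that lies in fewer than $n$ blocks.*

When all blocks have exactly $n$ members, this follows from König's edge-coloring theorem, much as in the construction of Youden squares by Smith and Hartley (1948). The difficulty comes from smaller blocks. An experimenter can leave a plot empty, but an individual takes some treatment at every instrument value. These additional choices mix types together in the observed data. The proof shows that they can always be made so that the mixtures remain invertible.

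### 3.2 A necessary condition

Most selection models look nothing like a block design. They can have exponentially many types, and their complier groups can be large, overlapping sets isolated only through cancellation. Nevertheless, none of them does better than a design.

**Theorem 2.** *For every selection model with $n$ instrument values, there is an $n$-design with $b(\psi)\ge d(\psi)$ for all comparisons $\psi$ simultaneously. In this design, each treatment whose always-taker belongs to the model lies in at most $n-1$ blocks.*

*Proof.* Fix any ordering of $\mathcal G$. Define the *pivot set* of type $g$ by

$$B_g=\{t:\text{column }g\text{ of }A^{[t]}\text{ is not in the span of the earlier columns}\}.$$

These sets have three properties.

* **(P1)** $B_g$ is contained in the range of $g$, so $|B_g|\le n$.
* **(P2)** Treatment $t$ lies in exactly $\operatorname{rank}A^{[t]}\le n$ pivot sets.
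* **(P3)** If the first nonzero coordinate of $w\in V(\psi)$ is $g$, then $\psi\subseteq B_g$.

The first two are immediate. For the third, take $t\in\psi$ and write $w'=\alpha'A^{[t]}$. The vector $\alpha$ is orthogonal to every column before $g$, but not to column $g$. Hence $t\in B_g$.

By Gaussian elimination, $V(\psi)$ has a basis whose members have distinct first nonzero coordinates. So $\psi$ lies in at least $d(\psi)$ pivot sets, and the pivot sets with at least two members form the required design.

Finally, place the always-takers first in the ordering. The pivot set of the always-taker of $t$ is then $\{t\}$. It counts toward (P2) but is not a block. ∎

### 3.3 Combining the two directions

**Corollary 1 (the order condition).** *For any list $m$ and any $n\ge2$, the following are equivalent.*

1. *Some selection model with $n$ instrument values has $d(\psi)\ge m(\psi)$ for all $\psi$.*
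2. *Some such model delivers $m$.*
3. *Some such model delivers $m$ with complier groups that are single response types.*
4. *Some $n$-design has $b(\psi)\ge m(\psi)$ for all $\psi$.*

*If the model must contain the always-takers of certain treatments, the equivalence holds with each of those treatments limited to $n-1$ blocks.*

*Proof.* Clearly $3\Rightarrow2\Rightarrow1$. Theorem 2 gives $1\Rightarrow4$, and Theorem 1 gives $4\Rightarrow3$. ∎

By Lemma 1, the first statement accepts any nonzero weighting of types. Tolerating negative weights therefore never saves an instrument value.

*Examples.* With a binary treatment, at most $n$ linearly independent LATEs can be identified. The maximum falls to $n-1$ if there are always-takers or never-takers, and the model of Imbens and Angrist (1994) attains it.

With a binary instrument, a set of pairs can be delivered exactly when no treatment appears in more than two of them. If all always-takers are allowed, the pairs must be disjoint.

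Every treatment can be compared with a single control exactly when $k-1\le n(n-1)$.

## 4 Making use of the order condition

### 4.1 Comparing every pair of treatments

A *Youden square* with parameters $(k,n,\lambda)$ is an $n\times k$ array of treatments with three properties. Each row contains every treatment once, no column repeats a treatment, and each pair of treatments appears together in $\lambda$ columns. An example with parameters $(7,3,1)$ is

$$A=\begin{bmatrix}0&1&2&3&4&5&6\\1&2&3&4&5&6&0\\3&4&5&6&0&1&2\end{bmatrix}.$$

Read as a selection model, it identifies LATEs for 21 pairs from three instrument values.

**Theorem 3.** *Let $\lambda\ge1$ be an integer. If $d(\{t,t'\})\ge\lambda$ for every pair of treatments, then*

$$\lambda(k-1)\le n(n-1).\tag{2}$$

*When (2) is an equality, a selection model has this property if and only if $A$ is a Youden square with parameters $(k,n,\lambda)$.*

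The columns of a Youden square form a symmetric block design, and every symmetric design can be arranged as a Youden square. For $\lambda=1$ and $n\ge3$, these designs are the projective planes of order $n-1$. See Colbourn and Dinitz (2007) for this and the other standard facts about designs used below. Once the problem has been reduced to designs, (2) is a classical count. Bermond, Bond and Saclé (1984) study the corresponding extremal problem for hypergraphs.

**Corollary 2.**

1. *For $n\ge3$, some selection model with $n$ instrument values identifies a LATE for every pair among $n^2-n+1$ treatments if and only if a projective plane of order $n-1$ exists.*
2. *Fix $r\ge2$, and let $m$ request one complier group for every set of $r$ treatments. Then $n^*(m)\sim k^{1-1/r}$ as $k\to\infty$. In particular, $n^*(m)\sim\sqrt k$ for pairs.*

*Proof.* The first part follows from Theorem 3. For the second, counting the $r$-sets through one treatment gives $\binom{k-1}{r-1}\le n\binom{n-1}{r-1}$, which is the lower bound.

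For the upper bound, let $q$ be the least prime with $q^r\ge k$, so that $q\sim k^{1/r}$. Identify the treatments with $k$ points of the $r$-dimensional projective space over $\mathbb F_q$. Any $r$ points lie in a hyperplane. Each hyperplane has $1+q+\dots+q^{r-1}$ points, and each point is in that many hyperplanes. Intersect the hyperplanes with $\mathcal T$, discard intersections with fewer than two points, and apply Corollary 1. ∎

Planes exist for all prime power orders. They do not exist for order 6 (Bruck and Ryser, 1949) or order 10 (Lam, Thiel and Swiercz, 1989). This gives the following exact values for the comparison of all pairs.

| Treatments $k$ | 3 | 7 | 13 | 21 | 31 | 43 | 57 | 73 | 91 | 111 | 133 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Lower bound from (2) | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
| Instrument values needed | 2 | 3 | 4 | 5 | 6 | **8** | 8 | 9 | 10 | **12** | 12 |

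Similarly, $2\lambda+1$ instrument values can deliver $\lambda$ LATEs for every pair among $4\lambda+3$ treatments exactly when a Hadamard matrix of order $4\lambda+4$ exists.

*Remark:* There is no conflict with the textbook condition, which counts the $n$ moments $\mathbb E[Y|Z=z]$. Independence and a selection model also make the $nk$ moments $\mathbb E[Y\mathbb 1(T=t)|Z=z]$ usable.

### 4.2 Testable restrictions implied by identification

Goff (2024, Section 3.3) observes that an identified effect may give two expressions for the same complier share, and hence a test of the model. We can determine how many such tests are unavoidable.

The first stage $\{P(T=t|Z=z)\}_{t,z}$ lies in an affine space of dimension $n(k-1)$. The first stages compatible with $\mathcal G$ form a polytope in that space. Let $R$ be its codimension, which is the number of independent linear equalities that the model imposes. Let

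$$M=\sum_{\{t,t'\}}d(\{t,t'\})$$

count the identified pairwise effects.

**Proposition 1.** *Every selection model satisfies*

$$M\le\binom n2+\frac n2R,$$

*with equality for Youden squares. In particular, a model that identifies a LATE for every pair has $R\ge(k-n)(k+n-1)/n$.*

When all pairs are compared, each treatment in excess of $n$ thus costs at least two equality restrictions. These can be tested without outcome data.

There is also a cost in the size of the complier groups. A complier for a pair must take both treatments, so an individual can be a complier for at most $\binom n2$ pairs. If one group is chosen for each pair, the smallest has probability at most $n(n-1)/(k(k-1))$. A Youden square with equally likely types attains this bound.

## 5 The order condition under monotonicity

### 5.1 Ordered monotonicity

Suppose that $\mathcal T\subset\mathbb R$. Call a selection model *ordered monotone* if all of its types are nondecreasing in $z$, as in Angrist and Imbens (1995).

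**Theorem 4.** *There is a universal constant $C$ with the following property. For any finite $\mathcal T\subset\mathbb R$, every $n$-design is realized by an ordered monotone model that has at most $Cn$ instrument values and contains all always-takers. Each type in this model is the unique solution of*

$$g(z)=\arg\max_{t\in\mathcal T}\{u_g(t)+z\,t\}$$

*for some utility function $u_g$. Consequently, every list $m$ is delivered by such a model with at most $C\,n^*(m)$ instrument values.*

The constant does not depend on the list, the number of treatments or their order. To see the idea, read $z$ as time. Type $g_B$ must visit the treatments in $B$ from lowest to highest, and different types should reach a given treatment at different times. This is a routing problem. The two limits defining an $n$-design bound its path lengths and its congestion.

These models exclude many monotone types, so the theorem is consistent with Kaji's (2026) finding that monotonicity alone does not give identification. Some loss relative to $n^*(m)$ is unavoidable.

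**Proposition 2.** *An ordered monotone model that identifies a LATE for every pair of treatments has $k\le\binom n2+1$. For every prime $q$, there is such a model with $k=q^2$ and $n=2q$.*

Model (1) attains the bound. Along $k=q^2$, ordered monotonicity asymptotically multiplies the number of instrument values needed for all pairs by a factor between $\sqrt2$ and $2$.

### 5.2 Unordered monotonicity

A selection model is *unordered monotone* if, for each $t$, the sets $g^{-1}(t)$ with $g\in\mathcal G$ are totally ordered by inclusion. This is equivalent to the condition of Heckman and Pinto (2018). It has a much larger effect on what can be identified.

**Proposition 3.** *Consider unordered monotone selection models.*

1. *Some such model identifies a LATE for every pair of treatments if and only if $n\ge k$.*
2. *Every such model has $M\le\frac12kn\,(1+\frac12+\dots+\frac1n)$.*
3. *As $n\to\infty$, there are such models, with $k$ depending on $n$, that identify LATEs for $\frac12kn(\ln n-O(1))$ distinct pairs.*

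Consider the average number of other treatments with which a treatment can be compared. Its maximum, over all $k$ and all models with $n$ instrument values, is asymptotic to $n^2$. It remains of order $n^2$ under ordered monotonicity, and is asymptotic to $n\ln n$ under unordered monotonicity.

## 6 Application: interaction effects in factorial designs

Goff (2024) studies the interaction between two binary factors using four instrument values. With $K$ factors we have $\mathcal T=\{0,1\}^K$, and the full factorial design uses $2^K$ assignments (Blackwell and Pashley, 2023). The interaction of all $K$ factors does require $2^K$ values, because its block must contain every treatment. Interactions of lower order require far fewer.

A *$j$-face* is a set of $2^j$ treatments obtained by letting $j$ factors vary and fixing the others. The interaction of those $j$ factors, at the given levels of the others, is a contrast over that face. Let $n^*(K,j)$ be the least number of instrument values at which some selection model identifies a local interaction on every $j$-face. The case $j=1$ asks for the effect of each factor at every setting of the others. Higher-order interactions are not assumed to vanish.

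**Proposition 4.** *Let $1\le j\le K$.*

1. *Any $n\ge n^*(K,j)$ satisfies $\binom Kj\le n\binom{\log_2n}{j}$.*
2. *For every integer $\ell\ge1$, $n^*(\ell2^\ell,1)=2^\ell$.*
3. *For fixed $j$, as $K\to\infty$,*

$$n^*(K,j)\sim\Big(\frac{K}{j\log_2K}\Big)^j.$$

Here $\binom xj=x(x-1)\cdots(x-j+1)/j!$ for real $x$. As an illustration, some selection model with four instrument values identifies a LATE for each of the 1,024 single-factor comparisons among eight factors. With nine factors, no restriction on selection identifies all such comparisons from four values. In the models attaining these bounds, different types respond to the instrument on different sets of factors.

## 7 Conclusion

When outcomes are unrestricted, the lists of comparisons that $n$ instrument values can identify under some selection model are exactly those covered by an $n$-design. For all pairs of treatments, this replaces a linear requirement with a square-root one, at the price of small complier groups and many testable equalities. Ordered monotonicity preserves the saving up to a constant factor, while unordered monotonicity removes it. I have not determined the best constant under ordered monotonicity, either for all pairs or for general lists.

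## Appendix A: Proofs

Intervals below are intervals of integers.

### A.1 Proof of Lemma 1

If $w'=\alpha'A^{[t]}$, independence gives

$$\sum_z\alpha_z\,\mathbb E[Y\mathbb 1(T=t)\mid Z=z]=\mathbb E[w_GY(t)].$$

The same expression with $Y$ replaced by $1$ gives $\mathbb E[w_G]$. This proves sufficiency in both statements.

Now suppose that $w\notin rs(A^{[t]})$ for some $t\in\psi$. Choose $v$ with $A^{[t]}v=0$ and $w'v\ne0$, and fix type probabilities $p_g>0$. For small $\varepsilon$, let $Y(t)$ given $G=g$ be Bernoulli with mean $\frac12+\varepsilon v_g/p_g$. Set all other potential outcomes to zero.

The observable law does not depend on $\varepsilon$, whereas the moment changes by $\varepsilon\rho_tw'v$. When $w=c$, the parameter $\theta$ changes as well, because $P(c_G=1)$ is fixed. ∎

### A.2 Proof of Theorem 1

For a vector $f$ and a set $S$ of its coordinates, write $f(S)=\sum_{i\in S}f_i$.

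**Lemma 2.** *Let $U$ be finite and $f,h\in\mathbb R^U$. Suppose that $f_ah_e\ne0$ for some distinct $a,e\in U$. Then there is $S\subseteq U$ with $f(S)\ne0$ and $h(U\setminus S)\ne0$.*

*Proof.* If $x$ is the indicator of $S$, then $x_i(1-x_i)=0$, so

$$f(S)\,h(U\setminus S)=\sum_if_i\Big(\sum_{j\ne i}h_j\Big)x_i-\sum_{i<j}(f_ih_j+f_jh_i)x_ix_j.$$

Suppose this vanishes on all of $\{0,1\}^U$. The polynomial is multilinear, so all of its coefficients vanish. In particular, $f_eh_a=-f_ah_e$. For $j\notin\{a,e\}$ we also have

$$f_ah_j+h_af_j=0,\qquad f_eh_j+h_ef_j=0.$$

This system in $(h_j,f_j)$ has determinant $f_ah_e-f_eh_a=2f_ah_e\ne0$, so $h_j=0$. The coefficient of $x_a$ is then $f_ah_e\neq0$, a contradiction. ∎

The bipartite graph that joins each block to its members has maximum degree at most $n$. By König (1916), its edges can be given colors $\chi(B,t)\in\mathcal Z$ so that edges sharing an endpoint have different colors.

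We construct sets $S_{B,t}\subseteq\mathcal Z$ for $t\in B$, starting from $S_{B,t}=\{\chi(B,t)\}$. Let $\mathcal F_t$ be the family of indicator vectors of the sets $S_{B,t}$ over blocks $B\ni t$. Add the all-ones vector to $\mathcal F_t$ if $t$ lies in fewer than $n$ blocks. Initially every $\mathcal F_t$ is linearly independent. We process each block once and preserve this property.

To process $B$, choose distinct $t,t'\in B$ and put

$$U=\mathcal Z\setminus\{\chi(B,s):s\in B\setminus\{t,t'\}\}.$$

The set $S_{B,t}$ is still the singleton $\{\chi(B,t)\}$. By linear independence, there is $f\in\mathbb R^n$ with $f_{\chi(B,t)}\ne0$ that is orthogonal to every other member of $\mathcal F_t$. Choose $h$ in the same way for $t'$.

The colors $\chi(B,t)$ and $\chi(B,t')$ are distinct elements of $U$. Lemma 2 therefore supplies $S\subseteq U$ with $f(S)\ne0$ and $h(U\setminus S)\ne0$. Replace $S_{B,t}$ by $S$ and $S_{B,t'}$ by $U\setminus S$. Each new vector lies outside the span of the other members of its family, so linear independence is preserved. The sets $S_{B,s}$, $s\in B$, now partition $\mathcal Z$ into nonempty parts.

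Once all blocks are processed, define $g_B(z)=t$ for $z\in S_{B,t}$, and add the stated always-takers. The nonzero columns of $A^{[t]}$ are exactly the members of $\mathcal F_t$. Their linear independence also shows that the types are distinct. ∎

### A.3 Proof of Theorem 3

Use the pivot sets from the proof of Theorem 2, under any ordering of $\mathcal G$. Each pair lies in at least $\lambda$ of them. Hence, for every $t$,

$$\lambda(k-1)\le\sum_{g:\,t\in B_g}(|B_g|-1)\le n(n-1).$$

This proves (2).

Suppose that equality holds. Then, *under every ordering*, each treatment lies in exactly $n$ pivot sets, each nonempty pivot set has $n$ members, and each pair lies in exactly $\lambda$ pivot sets.

Place any type $g$ first. Its pivot set is its range, so $g$ is injective. Thus every nonzero column of every $A^{[t]}$ is a unit vector.

Next place distinct types $g$ and $g'$ first and second. Then

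$$B_{g'}=\{g'(z):g'(z)\ne g(z)\}.$$

This set is nonempty, so it has $n$ members. Any two types therefore differ at every instrument value.

It follows that the nonzero columns of $A^{[t]}$ are distinct unit vectors. All of them are pivots, so there are $n$ of them, and $t$ occurs exactly once in each row of $A$. Moreover, each $B_g$ is the range of $g$, so each pair appears together in $\lambda$ columns. Hence $A$ is a Youden square.

Conversely, in a Youden square the nonzero columns of $A^{[t]}$ are the $n$ unit vectors. The model realizes the design formed by its columns, and so $d(\{t,t'\})\ge\lambda$ for every pair. ∎

### A.4 Proof of Proposition 1

Stack the matrices $A^{[t]}$ vertically, and let $r$ be the rank of the result. The feasible first stages form the convex hull of its columns. Every column sums to $n$, so this hull has dimension $r-1$. Thus $R=n(k-1)-r+1$.

Define

$$W=\Big\{(w^t)_{t\in\mathcal T}:\ w^t\in rs(A^{[t]}),\ \sum_tw^t=0\Big\}.$$

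This is the kernel of a linear map of rank $r$ on a space of dimension at most $nk$. Therefore

$$\dim W\le nk-r=R+n-1.\tag{3}$$

Order the types. For each pair $\{t,t'\}$, choose a basis of $V(\{t,t'\})$ whose members have distinct first nonzero coordinates. Each basis vector $w$ gives an element of $W$ with $w^t=w$, $w^{t'}=-w$ and all other components zero.

Let $\Gamma_g$ be the graph whose edges are the pairs having a basis vector that starts at $g$. By (P3), its vertices can be taken to be $B_g$. The graphs $\Gamma_g$ have $M$ edges in total.

Choose a maximal spanning forest in each $\Gamma_g$. A component with $s\le n$ vertices has at most $\binom s2\le\frac n2(s-1)$ edges. So the forests have at least $2M/n$ edges in total.

The elements of $W$ attached to the forest edges are linearly independent. To see this, take a nontrivial linear relation and the earliest $g$ whose forest receives a nonzero coefficient. Evaluate every component at coordinate $g$. Elements from later forests contribute zero. What remains is a nontrivial relation among the signed incidence vectors of the edges of a forest, which is impossible.

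Thus $2M/n\le\dim W$, and (3) gives the inequality. Taking $M\ge\binom k2$ gives the stated bound on $R$.

In a Youden square the $k$ stacked columns have disjoint supports, so $r=k$ and $R=(n-1)(k-1)$. The upper bound on $M$ is then $kn(n-1)/2=\lambda\binom k2$, which is attained. ∎

### A.5 Proof of Theorem 4

I use the following theorem of Leighton, Maggs and Rao (1994). Suppose that packets follow prescribed paths in a directed network, with no path repeating an edge. Suppose also that each path has at most $D$ edges and each edge lies on at most $Q$ paths. Then all packets can be delivered within $C_0(D+Q)$ steps, where $C_0$ is an absolute constant. In each step, a packet crosses at most one edge and an edge carries at most one packet.

**Scheduling the blocks.** Build a network with an edge $x_t\to y_t$ for every treatment, and an edge $y_t\to x_{t'}$ whenever $t<t'$. A block $B=\{t_1<\dots<t_s\}$ follows the path

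$$x_{t_1},y_{t_1},x_{t_2},\dots,y_{t_s}.$$

We may take $D=2n$ and $Q=n$. Let $\sigma(B,t)\in[1,L]$ be the step at which $B$ crosses $x_t\to y_t$, where $L\le3C_0n$. These steps increase strictly along each block. For fixed $t$, they differ between blocks.

Call $t_1$ and $t_2$ the *opening treatments* of $B$. A block shares an opening treatment with at most $2(n-1)$ other blocks. We can therefore greedily choose $\kappa(B)\in[2,2n]$ so that blocks sharing an opening treatment receive different values.

**Defining the types.** Use $N=2n+L$ instrument values. For a block $B$ as above, set

$$\tau_1=1,\qquad\tau_2=\kappa(B),\qquad\tau_i=2n+\sigma(B,t_i)\ \ (3\le i\le s),\qquad\tau_{s+1}=N+1.$$

Let $g_B(z)=t_i$ for $\tau_i\le z<\tau_{i+1}$. The $\tau_i$ increase strictly, so $g_B$ is nondecreasing and has range $B$. Add all always-takers.

**Linear independence.** Fix $t$, and suppose that a linear combination $v$ of the nonzero columns of $A^{[t]}$ vanishes. Say that a column *jumps* at $z$ if its entries at $z-1$ and $z$ differ.

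Only blocks that have $t$ as an opening treatment give columns with a jump in $[2,2n]$. Each of these has exactly one such jump, at $\kappa(B)$, and these locations are distinct. The equation $v_{\kappa(B)}-v_{\kappa(B)-1}=0$ therefore shows that the coefficient of each such block is zero.

The remaining block columns vanish at $z=1$, so the coefficient of the always-taker is zero. Those remaining columns are indicators of intervals with distinct left endpoints $2n+\sigma(B,t)$. They are linearly independent, so their coefficients vanish too. The model thus realizes the design, with $N\le(2+3C_0)n$.

**Utilities.** For $g=g_B$, set $u_g(t_1)=0$ and

$$u_g(t_i)=u_g(t_{i-1})-(\tau_i-\tfrac12)(t_i-t_{i-1}),\qquad 2\le i\le s.$$

At instrument value $z$, the gain from $t_i$ over $t_{i-1}$ is $(z-\tau_i+\frac12)(t_i-t_{i-1})$. This is positive if $z\ge\tau_i$ and negative otherwise. Hence $g(z)$ is the unique best treatment in $B$. Make $u_g$ sufficiently negative outside the range of $g$, and do the same for always-takers.

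The last assertion of the theorem now follows from Corollary 1. ∎

### A.6 Proof of Proposition 2

Let $t_0$ be the lowest treatment. A nondecreasing type that takes $t_0$ does so on an interval $[1,j]$, and takes at most $n-j$ other treatments. Types with $t_0\in B_g$ have distinct values of $j$. By (P3), their pivot sets cover all other treatments. Therefore

$$k-1\le\sum_{j=1}^n(n-j)=\binom n2.$$

The construction uses the lines of the affine plane. Label the treatments $(i,x)\in[0,q-1]^2$ in lexicographic order, and relabel the instrument values as $[0,2q-1]$. There are two kinds of types.

* For $a,e\in[0,q-1]$, a *sloped* type takes $(i,\ ai+e\bmod q)$ at $z$, where $i$ is the point of $[0,q-1]$ nearest to $z-a$.
* For $i\in[0,q-1]$, put $J_i=[i,i+q-1]$. A *vertical* type takes $(i,0),\dots,(i,q-1)$ in order at the $q$ instrument values outside $J_i$. On $J_i$ it takes $(i,\max\{i-1,0\})$.

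All of these types are nondecreasing, and each pair of treatments lies in the range of one of them. Treatment $(i,x)$ is taken by one vertical type, and by one sloped type for each $a$. We check that their columns are linearly independent.

If $0<i<q-1$, the sloped columns indicate the singletons in $J_i$. If $i=0$, they indicate the intervals $[0,a]\subseteq J_0$. In both cases they are independent and supported in $J_i$, whereas the vertical column is not supported there.

If $i=q-1$, the sloped columns indicate the intervals $[a+q-1,2q-1]$ and are again independent. Each vanishes below $q-1$ and has equal entries at $2q-2$ and $2q-1$. The vertical column violates the first property when $x<q-1$, and the second when $x=q-1$. ∎

### A.7 Proof of Proposition 3

**Part 1.** Suppose that all pairs are compared. For each $t$, choose $z_t$ in the smallest nonempty set of the form $g^{-1}(t)$. Every type that ever takes $t$ takes it at $z_t$. (The existence of such values is the generalized monotonicity of Bai et al., 2024.) For each pair $t\ne t'$, some type takes both, so $z_t\ne z_{t'}$. Hence $n\ge k$. Conversely, if $n\ge k$, a model consisting of one surjective type suffices.

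**Part 2.** Put $s_{gt}=|g^{-1}(t)|$. Since $\sum_ts_{gt}=n$, the Cauchy–Schwarz inequality gives $|B_g|^2\le n\sum_{t\in B_g}1/s_{gt}$. For fixed $t$, the pivot columns are distinct and nested, so their sizes $s_{gt}$ are distinct. Therefore

$$M\le\sum_g\binom{|B_g|}{2}\le\frac n2\sum_t\ \sum_{g:\,t\in B_g}\frac1{s_{gt}}\le\frac{kn}2\sum_{s=1}^n\frac1s.$$

**Part 3.** Choose a prime $p>n$, and let $\mathcal T=(\mathcal Z\times\mathbb F_p)\cup\{t_-,t_+\}$. There is one type for each triple $(j,a,e)$ with $1\le j\le n/3$, $1\le a\le j$ and $e\in\mathbb F_p$. It is defined as follows.

- On $[1,a-1]$ it takes $t_-$.
- For $z=a,a+j,\dots$ with $z+j-1\le n$, it takes $(z,e+jz)$ on $[z,z+j-1]$.
- On the remaining final interval it takes $t_+$.

Treatment $(z,x)$ is taken by at most one type for each $j$, and on the interval $[z,z+j-1]$. These columns are nested and linearly independent. The columns for $t_-$ are nested, as are those for $t_+$. The model is thus unordered monotone, and it identifies a LATE between any two members of $\mathcal Z\times\mathbb F_p$ taken by a common type.

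Two such treatments $(z,x)$ and $(z',x')$ determine $j\equiv(x-x')/(z-z')\pmod p$, and then determine $a$ and $e$. So no pair is counted twice. For each $j$ there are $jp$ types, each taking at least $n/j-2$ treatments in $\mathcal Z\times\mathbb F_p$. The number of pairs is therefore at least

$$\frac p2\sum_{j\le n/3}j\Big(\frac nj-3\Big)^2=\frac p2\,n^2(\ln n-O(1)).$$

Since $k=np+2$, this proves the claim. ∎

### A.8 Proof of Proposition 4

**Part 1.** By Corollary 1, some $n$-design covers all $j$-faces. In particular, $n\ge2^j$. Let $f_i(B)$ count the $i$-faces contained in a block $B$, with $f_0(B)=|B|$. I use the edge-isoperimetric inequality for the cube: a set of $s$ vertices spans at most $\frac12s\log_2s$ edges (see Hart, 1976).

Fix $1\le i\le j$ and a set $I$ of $i-1$ factors. The faces in $B$ on which exactly the factors in $I$ vary correspond to a subset $B_I$ of the cube on the remaining factors. This subset has at most $n/2^{i-1}$ members. Its edges correspond to the $i$-faces in $B$ whose varying factors include $I$. Summing over $I$ gives

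$$i\,f_i(B)\le\tfrac12(\log_2n-i+1)\,f_{i-1}(B).$$

Hence $f_j(B)\le2^{-j}|B|\binom{\log_2n}{j}$. There are $2^{K-j}\binom Kj$ faces to cover, and $\sum_B|B|\le n2^K$. The inequality follows.

**Part 2.** Suppose that $\mathcal I$ is a family of nonempty sets of at most $\ell$ factors, such that any $j$ factors lie in one of them. For each $I\in\mathcal I$, take as blocks all faces on which exactly the factors in $I$ vary. Each treatment lies in $|\mathcal I|$ blocks, so

$$n^*(K,j)\le\max\{2^\ell,|\mathcal I|\}.\tag{4}$$

For $j=1$ and $K=\ell2^\ell$, split the factors into $2^\ell$ sets of size $\ell$. Then (4) gives $n^*\le2^\ell$, and Part 1 gives the reverse inequality.

**Part 3.** Put $N=(K/(j\log_2K))^j$ and $n=n^*(K,j)$. Part 1 implies

$$n(\log_2n)^j\ge(1-o(1))K^j.$$

Either $n>K^j$ or $\log_2n\le j\log_2K$. In both cases $n\ge(1-o(1))N$.

For the upper bound, let $\ell=\lfloor\log_2N\rfloor\sim j\log_2K$, and let $q$ be the least prime that is at least $K/\ell$. Then $q^j\sim N$, and $q\ge\ell$ for large $K$. Place the factors at distinct points of $[0,\ell-1]\times\mathbb F_q$, viewed as $\ell$ columns.

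As in Bush (1952), the graphs of the $q^j$ polynomials of degree less than $j$ cover every set of $j$ points in distinct columns. Each graph has $\ell$ points.

When $j\ge2$, every other set of $j$ points lies within some $j-1$ columns. For each choice of $j-1$ columns, cut their union into $O(q/\ell)$ pieces of size at most $\lfloor\ell/j\rfloor$, and take all unions of at most $j$ pieces. This adds

$$O\big(\ell^{j-1}(q/\ell)^j\big)=o(q^j)$$

sets of size at most $\ell$. Intersect all of these sets with the set of factors and discard empty intersections. The result is a family $\mathcal I$ with $|\mathcal I|\le(1+o(1))N$. Since $2^\ell\le N$, inequality (4) completes the proof. ∎
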